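# Control Energy of Lattice Graphs with Random Driver Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance between driver nodes and target nodes is often used to predict the energy needed to control a network. With many targets it gives only a lower bound, and the true energy may be infinite. We prove that the prediction is asymptotically exact, on the logarithmic scale, for uniformly weighted nearest neighbor lattices of every dimension in which each node is a driver independently with a fixed probability. For a fixed finite control time, the worst-case energy $E$ satisfies $\log E\sim 2R\log R$ in probability as the number of targets grows, where $R$ is the largest distance from a target to its nearest driver. The targets may be any deterministic finite set in the infinite lattice, or all nodes of a finite cubic lattice. For stable lattices and infinite control time, $\log E$ has order $R$. The main tool is an asymptotically sharp isoperimetric inequality for undriven regions.

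## I. INTRODUCTION

The energy needed to control a network depends strongly on the choice of driver nodes and target nodes [1], [2]. Numerical work suggests that the deciding quantity is the distance that a control signal must travel [3], [4]. Klickstein and Sorrentino made this precise for one target in a lattice by expressing the controllability Gramian through modified Bessel functions [5]. They also bounded the energy for several targets from below by the energy for the most remote one [6], and used distances to select drivers [7].

A matching upper bound is false in general, because a combination of targets can be much harder to steer than any single target. Clustered eigenvalues can force an energy that is exponential in the number of nodes per driver [8], [9]. A square lattice can be uncontrollable even when every node is within distance one of a driver [10]. Accordingly, recent results for well spread drivers give approximate control [11], [12]. To our knowledge, the growth rate of the energy has not been determined for randomly placed drivers in any dimension $d\ge2$.

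In this paper we determine that rate for uniformly weighted nearest neighbor lattices and any fixed driver density. For a fixed finite control time and a growing set of targets chosen independently of the drivers, the energy for all targets equals the energy for the hardest single target raised to the power $1+o(1)$. We treat arbitrary finite target sets in the infinite lattice and full control of a finite cubic lattice.

The proof reduces the random problem to an isoperimetric one, as in the theory of random obstacles [13]. Here the worst state need not be positive or of low frequency, so we use algebraic arguments. The closest earlier work is on discrete unique continuation, which bounds from below the number of nodes where an eigenfunction is nonzero or not too small [14]–[17]. In particular, Li and Zhang [16] pass to diagonal layers, and Wang [17] uses the top-degree parts of polynomials that vanish on a support. Both ideas appear below. We also borrow droplet growth from bootstrap percolation [18] and the encoding of a set by a small subset from the container method [19].

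## II. BACKGROUND

### A. Graphs

The node set $\mathcal V$ is either the infinite lattice $\mathbb Z^d$ or the finite lattice $\{1,\dots,N\}^d$. Distances are measured in the $\ell^1$ norm, and nodes at distance one are neighbors, written $x\sim y$. Let $H$ be the unweighted adjacency matrix, so that $\|H\|\le 2d$. With edge weight $s>0$ and self-loop weight $-p<0$, the state matrix is $A=-pI+sH$.

We write $e_x$ for the indicator of node $x$, $\mathbf e_l$ for the $l$th unit step, and $1_F$ for restriction to a set $F$. Unmarked norms are Euclidean. The *boundary* $\partial F$ consists of the nodes at distance one or two from $F$. The *components* of $F$ are obtained by linking nodes at distance at most two. A ball $B(x,r)$ in $\mathbb Z^d$ has $(1+o(1))\operatorname{vol}(r)$ nodes, where

$$\operatorname{vol}(r)=(2r)^d/d!.$$

### B. Minimum Energy Control

Let $\mathcal D$ be a possibly infinite set of drivers and $\mathcal T$ a finite set of targets. The system $\dot\psi=A\psi+1_{\mathcal D}u$, $\psi(0)=0$, has Gramian $W=\int_0^{t_f}e^{At}1_{\mathcal D}e^{At}dt$. The least value of $\int_0^{t_f}\|u\|^2dt$ that brings the targets to $\mathbf b$ is $\mathbf b^TW_{\mathcal T}^{-1}\mathbf b$, where $W_{\mathcal T}$ is the principal submatrix on $\mathcal T$ [2]. Its maximum $E\in(0,\infty]$ over unit vectors $\mathbf b$ satisfies

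$$\frac1E=\min\Big\{\int_0^{t_f}\|1_{\mathcal D}e^{At}v\|^2dt:\ \|v\|=1,\ \operatorname{supp}v\subseteq\mathcal T\Big\}.\tag{1}$$

We compare $E$ with

$$E_1=\max_{x\in\mathcal T}\frac1{W_{x,x}}\le E,\qquad R=\max_{x\in\mathcal T}\operatorname{dist}(x,\mathcal D).$$

On the infinite lattice, $E_1$ is given by the Bessel function formula of [5],

$$W_{x,x}=\int_0^{t_f}e^{-2pt}\sum_{y\in\mathcal D}\prod_{l=1}^d I_{x_l-y_l}(2st)^2\,dt.$$

On either lattice, if $\operatorname{dist}(x,\mathcal D)=a$, the exponential series gives

$$\frac{(st)^a}{a!}\le\|1_{\mathcal D}e^{stH}e_x\|\le\sum_{k\ge a}\frac{(2dst)^k}{k!}.$$

The last sum is at most $(2dst)^ae^{2dst}/a!$. It is also at most $b^{-a}e^{2dsbt}$ for any $b>1$, and when $p>2ds$ we may take $2dsb<p$. Thus, as $R\to\infty$,

$$\begin{aligned}\log E_1&=2R\log R+O(R)&&\text{if }t_f<\infty,\\ \log E_1&\ge cR&&\text{if }t_f=\infty,\ p>2ds,\end{aligned}\tag{2}$$

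where $c>0$ depends only on $d,p,s$.

### C. Laurent Polynomials

We identify a finitely supported function $f$ on $\mathbb Z^d$ with $\sum_xf(x)z^x$, and set $\|f\|_1=\sum_x|f(x)|$. Then $H$ is multiplication by $\sum_l(z_l+z_l^{-1})$.

A polynomial $g(x)$ acts on $f$ by multiplying its coefficients. This action is the differential operator $g(z_1\partial_1,\dots,z_d\partial_d)$. If $\deg g=j\le k$, it therefore takes multiples of $P^k$ to multiples of $P^{k-j}$, for any Laurent polynomial $P$.

The derivation $\operatorname{ad}_H=[H,\cdot\,]$ takes $x_l$ to $\gamma_l=z_l^{-1}-z_l$, and takes $\gamma_l$ to zero. If $g_{\rm top}$ is the part of $g$ of degree $j=\deg g$, it follows that

$$\operatorname{ad}_H^j(g)=\sum_{k=0}^j(-1)^k\binom jkH^{j-k}gH^k=j!\,g_{\rm top}(\gamma),\qquad \operatorname{ad}_H^{j+1}(g)=0.\tag{3}$$

We use three classical facts [20, Secs. 1.6 and 2.9].

1. *Gelfond's inequality.* If $f$ and $w$ are supported in cubes of side $L\ge1$, then $\|fw\|_1\ge e^{-C(d)L}\|f\|_1\|w\|_1$.
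2. *Siegel's lemma.* A system of $m$ homogeneous linear equations in $m'\ge2m$ unknowns, with integer coefficients bounded by $b\ge1$, has a nonzero integer solution bounded by $m'b$.
3. *Mahler measure.* On nonzero polynomials in $\mathbb Z[t]$, the Mahler measure $\mathsf M$ is multiplicative and satisfies $1\le\mathsf M(f)\le\|f\|_1$. Only finitely many such polynomials have degree and measure below a given bound.

## III. RESULTS

Fix $d\ge1$, $p,s>0$ and $0<\delta<1$. Make each node a driver independently with probability $\delta$. We consider two settings with $n$ targets.

- **(a)** The lattice is infinite and $\mathcal T$ is any deterministic set of $n$ nodes. Put $\theta=1$.
- **(b)** The lattice is finite, $\mathcal T=\mathcal V$ and $n=N^d$. Put $\theta=2^{d-1}/d$.

Define

$$\kappa=-\log(1-\delta),\qquad \rho=\frac12\Big(\frac{d!\,\theta\log n}{\kappa}\Big)^{1/d}.$$

**Theorem 1.** *In both settings, as $n\to\infty$, the targets are controllable with probability tending to one, and $R/\rho\to1$ in probability. For fixed $0<t_f<\infty$,*

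$$\frac{\log E}{2R\log R}\to1\quad\text{and}\quad\frac{\log E}{\log E_1}\to1\quad\text{in probability.}$$

*If $t_f=\infty$ and $p>2ds$, then $cR\le\log E\le CR$ with probability tending to one, where $c,C>0$ depend only on $d,p,s$.*

The main step is deterministic.

**Theorem 2.** *For $d\ge1$ and $0<\epsilon<1$ there are $C$ and $r_0$ with the following property. If $r\ge r_0$ is an integer and $F\subset\mathbb Z^d$ has $|F|\le(1-\epsilon)\operatorname{vol}(r)$, then every $v:\mathbb Z^d\to\mathbb C$ satisfies*

$$\|1_Fv\|\le C^r\max_{0\le k\le r}\|1_{\partial F}H^kv\|.$$

The factor $1-\epsilon$ cannot be replaced by $1+\epsilon$, as $F=B(0,r)$ and $v=e_0$ show. We prove Theorem 2 in Subsections A and B, and Theorem 1 in Subsections C and D.

### A. Multiples of a High Power

In this subsection all objects belong to a sequence along which $r\to\infty$, and $0\le k\le r$. Call $f$ *admissible* if it is nonzero and supported in a cube of side $O(r)$. Say that $f$ is *concentrated on* $F$ if

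$$r^{-1}\log\big(\|1_{F^c}f\|_1/\|f\|_1\big)\to-\infty.$$

We will use the following perturbation rule. Let $P_0\ne0$ and $P_1$ be fixed Laurent polynomials, and let $\eta\to0^+$. If an admissible $f=(P_0+\eta P_1)^kw$ is concentrated on $F$, then so is an admissible multiple of $P_0^{k-o(r)}$.

To see this, put $m=\lceil r/\sqrt{\log(1/\eta)}\rceil=o(r)$ and discard the powers of $\eta$ above $m$ in the binomial expansion. The remaining terms are divisible by $P_0^{\max(k-m,0)}$. Gelfond's inequality gives $\|w\|_1\le e^{O(r)}\|f\|_1$. The relative error is therefore at most $e^{O(r)}\eta^m$, and $r^{-1}\log\eta^m\to-\infty$.

**Lemma 1.** *Let $S=z_1+\dots+z_d$. If an admissible multiple $f$ of $(1-S)^k$ is concentrated on $F$, then $|F|\ge k^d/d!-o(r^d)$.*

*Proof.* We may assume that $F$ and the support of $f$ lie in one cube of side between $r+1$ and $O(r)$. Divide this cube into layers $x_1+\dots+x_d=c$, and let $f_c$ be the part of $f$ on layer $c$. We first show that, for any union $\Lambda$ of $i\le k$ layers,

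$$\|1_{\Lambda^c}f\|_1\ge e^{-O(r)}\|f\|_1.\tag{4}$$

If $h$ is a univariate polynomial of degree less than $k$, then $\sum_ch(c)f_c$ is divisible by $1-S$. The substitution $z\mapsto z/S$ gives

$$\sum_ch(c)f_c\,S^{c_{\max}-c}=0,$$

where $c_{\max}$ is the highest layer. Let $h$ be the Lagrange polynomial equal to one on a chosen layer of $\Lambda$ and zero on the other layers of $\Lambda$. Throughout the cube, $|h|\le O(r)^{i-1}/(i-1)!=e^{O(r)}$. Gelfond's inequality now bounds the norm of $f$ on the chosen layer by $e^{O(r)}\|1_{\Lambda^c}f\|_1$. This proves Eq. (4).

For $d=1$ the layers are single nodes, so the lemma follows. We continue by induction on $d$.

Let $n_1\ge n_2\ge\cdots$ be the numbers of nodes of $F$ in the layers. Given $0\le i\le k$, let $\Lambda$ consist of the $i$ most populated layers $c_1,\dots,c_i$, and put

$$g(x)=\prod_{l\le i}\frac{x_1+\dots+x_d-c_l}{r}.$$

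On the cube $|g|\le e^{O(r)}$, and off $\Lambda$ we have $|g|\ge i!/(2r)^i\ge e^{-2r}$. By Eq. (4), $gf$ is concentrated on $F\setminus\Lambda$. It is divisible by $(1-S)^{k-i}$.

Substitute $z\mapsto z/\eta$ in $gf$. This changes ratios of coefficients by at most $\eta^{-O(r)}$, so concentration is preserved if $\eta\to0$ slowly enough. The result is divisible by $(S-\eta)^{k-i}$. The perturbation rule then gives a multiple of $S^{k-i-o(r)}$ concentrated on $F\setminus\Lambda$. Its homogeneous part of largest norm is divisible by the same power of $S$, and is concentrated on at most $n_{i+1}$ nodes.

Setting $z_d=-1$ in this homogeneous part preserves the moduli of its coefficients and turns $S$ into $-(1-z_1-\dots-z_{d-1})$. By induction,

$$n_{i+1}\ge\frac{(k-i)^{d-1}}{(d-1)!}-o(r^{d-1}).$$

This holds for every sequence $i\le k$, so the error is uniform in $i$. Summing over $i$ finishes the proof. ∎

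A ball is made of $2^d$ simplices. We separate them with exponential weights, as in Viro's patchworking [21].

**Lemma 2.** *Let $\beta\to\infty$, and let $f$ be an admissible multiple of $(1-e^{-\beta}H)^k$ such that*

$$(\beta r)^{-1}\log\big(\|1_{F^c}f\|_1/\|f\|_1\big)\to-\infty.$$

*Then $|F|\ge\operatorname{vol}(k)-o(r^d)$.*

*Proof.* For $\sigma\in\{-1,1\}^d$ put $f_\sigma(x)=e^{\beta\sigma\cdot x}f(x)$. The weight varies by a factor $e^{O(\beta r)}$ on the support of $f$. Hence $f_\sigma$ is concentrated on

$$F_\sigma=\{x\in F:\ |f_\sigma(x)|\ge e^{-r\sqrt\beta}\|f_\sigma\|_1\}.$$

Also, $f_\sigma$ is divisible by $\big(1-\sum_lz_l^{\sigma_l}-e^{-2\beta}\sum_lz_l^{-\sigma_l}\big)^k$. The perturbation rule and Lemma 1 give $|F_\sigma|\ge k^d/d!-o(r^d)$.

For $\sigma\ne\sigma'$, the values of $(\sigma-\sigma')\cdot x$ on $F_\sigma\cap F_{\sigma'}$ lie in an interval of length $2r/\sqrt\beta$. This intersection lies in a cube of side $O(r)$, so it has $o(r^d)$ nodes. Adding the $2^d$ bounds proves the lemma. ∎

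### B. Undriven Regions of Arbitrary Shape

The set $F$ in Theorem 2 may have diameter much larger than $r$. The next two lemmas will let us cut it into pieces of diameter $O(r)$.

**Lemma 3.** *Let $1\le j\le L$ be integers, and let $Z$ be a set of at most $j^d/(2\,d!)$ nodes in the window $[-2L,2L]^d$. There is a nonzero polynomial $g$ of degree at most $j$ that vanishes on $Z$ and has the following properties. The Laurent polynomial $q=\operatorname{ad}_H^{\deg g}(g)$ is nonzero, has integer coefficients and is supported in $B(0,j)$. Both $\|q\|_1$ and the values of $|g|$ on the window are at most $(2L/j)^{C(d)j}$.*

*Proof.* Write $g=\sum_{|\alpha|\le j}c_\alpha\prod_l\binom{x_l}{\alpha_l}$. The number of unknowns is $\binom{j+d}{d}$, which lies between $2|Z|$ and $(d+1)^j$. Each basis polynomial is integer valued and bounded by $(3edL/j)^j$ on the window. Siegel's lemma gives integers $c_\alpha$, not all zero, of size at most $(2L/j)^{C(d)j}$. By Eq. (3),

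$$q=\sum_{|\alpha|=\deg g}c_\alpha\frac{|\alpha|!}{\alpha!}\gamma^\alpha.$$

This is nonzero because the $\gamma_l$ are algebraically independent. The stated bounds follow after increasing $C(d)$. ∎

**Lemma 4.** *Let $q\ne0$ and $w$ be Laurent polynomials supported in cubes of sides $j$ and $L$, where $1\le j\le L$. If $q$ has integer coefficients, then on the unit torus*

$$\max|qw|\ge\big(j/(e^2L)\big)^{dj}\max|w|.$$

*Proof.* After multiplication by monomials, $q$ and $w$ are ordinary polynomials of degrees at most $j$ and $L$ in each variable. Let $\zeta$ maximize $|w|$ on the unit torus, and put $b=1+j/L$. Let $\nu$ be the product of the Poisson measures on the circles $|z_l|=b$, seen from $\zeta_l$.

The integral $\int\log|z_l-a|\,d\nu$ equals $\log|\zeta_l-a|$ if $|a|\ge b$, and $\log|b-\bar a\zeta_l/b|$ otherwise. In both cases it is at least $\log(j/L)$. Factor $q$ in its last variable, pass to the leading coefficient, and repeat. The process ends at a nonzero integer, so $\int\log|q|\,d\nu\ge dj\log(j/L)$.

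On the circles of radius $b$, the maximum principle gives $|qw|\le b^{d(L+j)}\max|qw|\le e^{2dj}\max|qw|$. By subharmonicity,

$$\log|w(\zeta)|\le\int\log|w|\,d\nu\le\log\max|qw|+2dj-dj\log(j/L).\qquad∎$$

*Proof of Theorem 2.* Suppose that the theorem fails for some $\epsilon$. Then there are counterexamples with $C=e^\omega$, where $\omega\to\infty$ and $r\to\infty$. Call a quantity *negligible* if its size is at most $e^{-\omega r+O(r)}$.

*Step 1: normalization.* Replace $F$ by the component on which $v$ has the largest norm, and scale so that $\|1_Fv\|=1$. The new boundary is contained in the old one, so $1_{\partial F}H^kv$ is negligible for $k\le r$. The set $F$ now lies in a cube of side $2|F|$.

For any $w$, the function $[H,1_F]w$ equals $-H1_{\partial F}w$ on $F$, equals $Hw-H1_{\partial F}w$ at distance one from $F$, and vanishes elsewhere. By telescoping, $H^k1_Fv-1_FH^kv$ is negligible for $k\le r$. After replacing $v$ by $1_Fv$, we have

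$$\operatorname{supp}v\subseteq F,\qquad\|v\|=1,\qquad 1_{F^c}H^kv\ \text{ is negligible for }k\le r.\tag{5}$$

All supports below have $r^{O(1)}$ nodes. The coefficient norms and the maximum on the unit torus therefore agree up to factors $r^{O(1)}$.

*Step 2: walls.* Choose $0<\eta<1/4$ with $(1-2\eta)^d>1-\epsilon$. For a large fixed integer $K$, put

$$L_i=2^iKr,\qquad j_i=\lceil140\,r\,(2^iK)^{-1/d}\rceil.$$

Let $i^*=O(\log r)$ be the least nonnegative index with $L_{i^*+1}\ge2|F|$. If $K$ is large enough, then for large $r$,

$$\sum_{i=0}^{i^*}j_i\le\eta r,\qquad\sum_{i=0}^{i^*}j_i\log(2L_i/j_i)=O(r).\tag{6}$$

Grid $i$ consists of the hyperplanes $x_l\in a_i+L_i\mathbb Z$, $1\le l\le d$. Its *wall* $\Omega_i$ is the set of nodes within distance $3r$ of the grid. By averaging, we can choose the integer $a_i$ so that $|F\cap\Omega_i|\le7d|F|/(2^iK)$.

The periodic set $(F\cap\Omega_i)+L_i\mathbb Z^d$ has at most $5^d|F\cap\Omega_i|\le j_i^d/(2\,d!)$ nodes in $[-2L_i,2L_i]^d$. Apply Lemma 3 to these nodes to obtain $g_i$ and $q_i$. On any cube of side $3L_i$, a suitable translate of $g_i$ is bounded by $e^{O(r)}$ and vanishes on $F\cap\Omega_i$. All translates have the same top-degree part, and so give the same $q_i$. Eqs. (3) and (5) now show that

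$$q_iv\ \text{ is negligible within distance }2r\text{ of grid }i.\tag{7}$$

*Step 3: $q_0v$ is not small.* Put $v_{i^*+1}=v$ and $v_i=q_iv_{i+1}$. The $q_i$ commute. By Eqs. (6) and (7), for $i\le i^*$ the function $v_i$ is negligible within distance $r$ of grid $i$. Deleting these values splits $v_i$ into pieces that lie in cubes of side $L_i$ and are more than $2r$ apart. The function $v_{i^*+1}$ is already a single such piece.

The products of these pieces with $q_{i-1}$ have disjoint supports. Applying Lemma 4 to each piece gives, up to a negligible error,

$$\|v_{i-1}\|_1\ge r^{-O(1)}(2L_{i-1}/j_{i-1})^{-O(j_{i-1})}\|v_i\|_1.$$

The implied constants do not depend on $i$. By Eq. (6), $\|v_0\|_1\ge e^{-O(r)}$. Since $\|q_1\cdots q_{i^*}\|_1\le e^{O(r)}$, we conclude that $\|q_0v\|_1\ge e^{-O(r)}$.

*Step 4: one cell.* Put $\beta=\sqrt\omega$, $P=1-e^{-\beta}H$ and $j=\deg g_0\le\eta r$. For large $\beta$, every $w$ satisfies $\|Pw\|_1\ge\|w\|_1/2$. Hence $P^{r-j}q_0v$ has a coefficient of size at least $e^{-O(r)}$, say at $x$. By Eq. (7), $x$ is farther than $r$ from grid $0$.

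Let $Q$ be the open cell of grid $0$ that contains $x$. Let $g$ be a translate of $g_0$ that is suitable for the $3r$-neighborhood of $Q$. For $k\le r$ define

$$f_k=1_Q\,gP^kv.$$

Each $f_k$ is negligible off $F$. Since $\operatorname{ad}_H=-e^\beta\operatorname{ad}_P$, we have

$$q_0P^{r-j}v=(-e^\beta)^j\sum_{l=0}^j(-1)^l\binom jlP^{j-l}gP^{r-j+l}v.$$

The value at $x$ involves $gP^{r-j+l}v$ only inside $Q$. Therefore $\|f_k\|_1\ge e^{-O(\beta r)}$ for some $k\in[r-j,r]$. Fix this $k$.

As an operator on rational functions,

$$P^{-m}gP^m=\sum_{l\le j}\binom ml(-P^{-1})^l\operatorname{ad}_P^l(g)$$

is a polynomial in $m$ of degree at most $j$. Interpolation at $m=0,\dots,j$ gives

$$gP^k=\sum_{l=0}^jc_lP^{k-l}gP^l,\qquad|c_l|\le\frac{r^j}{l!\,(j-l)!}\le e^{2r}.$$

Apply this identity to $v$ and restrict to $Q$. Each $gP^lv$ is negligible within distance $r$ of the faces of $Q$, so moving $1_Q$ past $P^{k-l}$ makes a negligible error. Thus $f_k$ differs negligibly from

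$$f=P^{k-j}\sum_{l=0}^jc_lP^{j-l}f_l.$$

This $f$ is admissible, and $\|1_{F^c}f\|_1\le e^{-\omega r+O(\beta r)}\|f\|_1$. As $\omega/\beta\to\infty$, Lemma 2 gives

$$|F|\ge\operatorname{vol}(k-j)-o(r^d)\ge\big((1-2\eta)^d-o(1)\big)\operatorname{vol}(r).$$

This contradicts the choice of $\eta$. ∎

### C. Local Reconstruction from Random Drivers

When $\delta$ is small, the undriven nodes can form very large components. We will remove most of them by exact local identities.

Let $\operatorname{cl}_\ell(Y)$ be the set of nodes $x$ for which

$$e_x\in\operatorname{span}\{H^ke_y:\ k\le\ell,\ y\in Y\cap B(x,\ell)\}.$$

Clearly $\operatorname{cl}_\ell(\operatorname{cl}_{\ell'}(Y))\subseteq\operatorname{cl}_{\ell+\ell'}(Y)$. Only finitely many local configurations occur in this definition. Hence there is a constant $C_\ell$, independent of $Y$ and $N$, with

$$\|1_{\operatorname{cl}_\ell(Y)}v\|\le C_\ell\max_{k\le\ell}\|1_YH^kv\|.\tag{8}$$

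One source of such identities is zero forcing [22], [23]: a black node $y$ with exactly one white neighbor $x$ turns $x$ black. This corresponds to $e_x=He_y-\sum_{x'\sim y,\,x'\ne x}e_{x'}$.

Say that $x$ is *$\ell$-forced* if it can be turned black when the initial black nodes are the drivers in $B(x,\ell)$ and only nodes of that ball may change color. Such a node belongs to $\operatorname{cl}_{(2\ell+1)^d}(\mathcal D)$.

**Lemma 5.** *For each $\delta>0$, the probability that $x$ is not $\ell$-forced decays faster than every power of $\ell$, uniformly in $x\in\mathcal V$ and $N\ge\ell$.*

*Proof.* We first consider a game on the simplex $\Delta_a(m)=\{x\in\mathbb Z_{\ge0}^a:\sum x_l=m\}$. Sites start black independently with probability $\delta$. For $y\in\Delta_a(m-1)$, if all but one of $y+\mathbf e_1,\dots,y+\mathbf e_a$ are black, the last becomes black. Call the simplex *filled* if it becomes entirely black, and let $\phi_a(m)<1$ be the probability that it is not filled.

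We claim that $\phi_a(m)$ decays faster than every power of $m$. For $a=1$ it vanishes when $m\ge1$. Let $a\ge2$, and suppose that a subsimplex $b+\Delta_a(l)$ is black and $b_i\ge1$. The subsimplex $b-\mathbf e_i+\Delta_a(l+1)$ adds one facet, a copy of $\Delta_{a-1}(l+1)$. Every move of that facet's own game is legal, since the one additional site involved is already black.

Growing from a vertex through disjoint facets gives, by induction,

$$1-\phi_a(m)\ge\delta\prod_{l\ge1}(1-\phi_{a-1}(l))>0.$$

The simplex $\Delta_a(m)$ contains order $\sqrt m$ disjoint subsimplices of size $\lfloor\sqrt m\rfloor$. One of them is filled, except with probability $e^{-c\sqrt m}$. There are $O(m^a)$ facets of larger subsimplices, and by induction they are all filled except with rapidly decaying probability. On these two events the whole simplex is filled. This proves the claim.

Now add independent fictitious drivers on $\mathbb Z^d\setminus\mathcal V$, and take a center $o\in\mathcal V$. Split the sphere of radius $m+1$ about $o$ into faces according to the signs of the coordinates relative to $o$. A nonempty face with $a$ nonzero signs is a copy of $\Delta_a(m+1-a)$.

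Suppose that $B(o,m)\cap\mathcal V$ is black and that all these faces are filled in their own games. Treat the faces in decreasing order of $a$. A move of the game corresponds to a node $y$ at distance $m$ from $o$. Every neighbor of $y$ lies in $B(o,m)$, in the current face, or in a face already treated. If the site being colored lies in $\mathcal V$, so does $y$, because $y$ lies between that site and $o$ in every coordinate. Thus zero forcing colors $B(o,m+1)\cap\mathcal V$.

Call a ball a *seed* if its center is a driver and all faces of all its spheres are filled. The faces are disjoint and each $\phi_a$ is summable, so the probability of a seed is bounded below independently of its radius. Choose order $\sqrt\ell$ centers in $\mathcal V\cap B(x,\ell/4)$ whose balls of radius $\sqrt\ell$ are disjoint. Except with rapidly decaying probability, one of these balls is a seed, and all faces at radii between $\sqrt\ell$ and $\ell/2$ about all the centers are filled. The seed then grows inside $B(x,\ell)$ until it covers $x$. ∎

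To obtain the exact constant in Theorem 1, we also need to encode any set of drivers by a small subset. The next lemma is deterministic.

**Lemma 6.** *For each $\eta>0$ there is an $\ell$ such that the following holds on the infinite lattice and on finite lattices with $N>\ell$. For every finite $\mathcal K\subset\mathcal V$ and every $Y\subseteq\mathcal K$, there is $Y_0\subseteq Y$ with*

$$|Y_0|\le\eta|\mathcal K|,\qquad Y\subseteq\operatorname{cl}_\ell(Y_0\cup\partial\mathcal K).$$

*Proof.* Tile $\mathbb Z^d$ by cubes with $b$ nodes per side, where $b<N$ in the finite case. For a cube $Q$, put $G=\mathcal K\cap Q$, and let $G'$ be the part of $G$ in the two outermost layers of $Q$. By averaging, shift the tiling so that $\sum_Q|G'|\le4d|\mathcal K|/b$.

Work in the free module $\mathbb Q[t]^G$. For each $x\in\mathcal V\cap Q$ outside the outermost layer, define

$$\chi_x=t\,1_G(x)e_x-\sum_{y\in G,\ y\sim x}e_y.$$

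For a node set $Z$, let $M(Z)$ be the submodule generated by the $\chi_x$ and by the $e_y$ with $y\in Z\cap G$.

Over any residue field of $\mathbb Q[t]$, the generators of $M(G')$ span the whole space. Otherwise a nonzero vector $\phi$ supported in $G\setminus G'$ would annihilate all the $\chi_x$. Take $y$ in its support with largest first coordinate. Pairing $\phi$ with $\chi_{y+\mathbf e_1}$ gives $\phi(y)=0$, a contradiction. If $y+\mathbf e_1\notin\mathcal V$, use the smallest first coordinate and the step $-\mathbf e_1$ instead.

By the structure theorem over a principal ideal domain, $\mathbb Q[t]^G/M(\emptyset)$ and all its subquotients can be generated by $|G'|$ elements. We can therefore choose $Y_1\subseteq Y\cap G$, with $|Y_1|\le|G'|$, so that $X=M(Y)/M(Y_1)$ is a torsion module.

Let $\Theta\in\mathbb Z[t]$ be a nonzero minor of largest size in the matrix of generators of $M(Y_1)$, with $\Theta=1$ if that matrix is zero. Then

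$$\deg\Theta\le|G|,\qquad\|\Theta\|_1\le(2d+1)^{|G|}.$$

Let $m_\pi$ be the multiplicity in $\Theta$ of a primitive irreducible polynomial $\pi$. The module $X$ lies in the torsion part of $\mathbb Q[t]^G/M(Y_1)$, and the product of the invariant factors of that torsion part divides $\Theta$. Hence

$$\dim_{\mathbb Q[t]/(\pi)}X/\pi X\le\min(m_\pi,|G'|).$$

For each $\pi$, choose at most this many nodes of $Y\cap G$ whose images span $X/\pi X$. Together they generate $X$. Adding $Y_1$ gives a set $Y_Q$ with $M(Y_Q)=M(Y)$.

We now count these nodes. The properties of the Mahler measure give

$$\sum_\pi m_\pi\big(\deg\pi+\log\mathsf M(\pi)\big)\le\big(1+\log(2d+1)\big)|G|.$$

For any $h>0$, only a finite number $J(h)$ of polynomials $\pi$ satisfy $\deg\pi+\log\mathsf M(\pi)\le h$. Use the bound $|G'|$ for these, and the bound $m_\pi$ for all others. The union $Y_0=\bigcup_QY_Q$ then satisfies

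$$|Y_0|\le\Big(\frac{4d\,(1+J(h))}{b}+\frac{1+\log(2d+1)}h\Big)|\mathcal K|.$$

Choosing first $h$ and then $b$ large makes this at most $\eta|\mathcal K|$.

Finally, substitute $H$ for $t$. Each $\chi_x$ becomes a combination of vectors $e_y$ and $He_y$ with $y\in\partial\mathcal K\cap Q$. So each $e_y$ with $y\in Y\cap Q$ is a combination of powers of $H$ applied to nodes of $(Y_0\cup\partial\mathcal K)\cap Q$. A cube has finitely many configurations up to translation, so the powers needed are bounded in terms of $b$ and $d$. This determines $\ell$, which we take to be at least $db$. ∎

### D. The Control Energy

*Proof of Theorem 1.* Fix a small $\epsilon>0$. Write $\mathcal D=\mathcal D_1\cup\mathcal D_2$ as a union of independent random sets, from which each node is absent with probabilities $e^{-\epsilon\kappa}$ and $e^{-(1-\epsilon)\kappa}$, respectively. "With high probability" will mean with probability tending to one.

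*Step 1: small clusters.* A *cluster* is a component of the set of nodes that are not $\ell$-forced by $\mathcal D_1$. Tile the lattice by cubes with $\ell$ nodes per side, and call a cube bad if it meets a cluster. By Lemma 5, the probability of a bad cube tends to zero as $\ell\to\infty$. This event depends only on the drivers in the surrounding block of $3^d$ cubes.

At most $C(d)^m$ connected families of $m$ cubes contain a given cube, where touching cubes count as adjacent. Each family contains at least $m/5^d$ cubes with disjoint surrounding blocks. For a large fixed $\ell$, the cluster of a given node therefore has $m\ell^d$ or more nodes with probability at most $e^{-m}$.

With high probability, every cluster that meets $\mathcal T$ thus has at most $C_1\log n$ nodes, where $C_1=3\ell^d$. Condition on a set $\mathcal D_1$ with this property, and consider only these clusters.

*Step 2: the remaining volume.* Choose $\eta>0$ so small that a set of at most $C_1\log n$ elements has at most $n^\epsilon$ subsets of size at most $\eta C_1\log n$. Let $\ell'$ be given by Lemma 6. For each cluster $\mathcal K$, apply that lemma to $Y=\mathcal D_2\cap\mathcal K$ and define

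$$F_{\mathcal K}=\mathcal K\setminus\operatorname{cl}_{\ell'}(Y_0\cup\partial\mathcal K).$$

This set avoids $\mathcal D_2$. It is determined by $Y_0$, so it belongs to a list of at most $n^\epsilon$ sets that depends only on $\mathcal D_1$. A union bound gives, for $\alpha\ge0$,

$$\mathbb P\Big(|F_{\mathcal K}|>\frac{(\alpha+2\epsilon)\log n}{(1-\epsilon)\kappa}\Big)\le n^{-\alpha-\epsilon}.\tag{9}$$

In setting (a) there are at most $n$ clusters. Use $\alpha=1$ and put $\tilde F_{\mathcal K}=F_{\mathcal K}$.

In setting (b), a cluster cannot touch two opposite faces of the lattice when $n$ is large. At most $n^{1-j/d+o(1)}$ clusters touch exactly $j$ faces, and for these we use $\alpha=1-j/d$. Let $\tilde F_{\mathcal K}\subset\mathbb Z^d$ be the union of the $2^j$ images of $F_{\mathcal K}$ under reflection in the corresponding hyperplanes $x_l=0$ or $x_l=N+1$. Note that $2^j(1-j/d)\le2^{d-1}/d$.

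In both settings, Eq. (9) shows that with high probability every cluster satisfies

$$|\tilde F_{\mathcal K}|\le\frac{(\theta+2^{d+1}\epsilon)\log n}{(1-\epsilon)\kappa}\le(1-\epsilon)\operatorname{vol}(r),\qquad r=\lceil(1+C(d)\epsilon)\rho\rceil.$$

*Step 3: reconstruction.* In setting (b), extend any vector $v$ to $\mathbb Z^d$ by odd reflection in all the hyperplanes $x_l\in(N+1)\mathbb Z$. This extension commutes with $H$ and vanishes on those hyperplanes. Every other node of $\partial\tilde F_{\mathcal K}$ is one of the $2^j$ images of a node of $\partial F_{\mathcal K}$. In either setting, Theorem 2 applied to $\tilde F_{\mathcal K}$ therefore gives

$$\|1_{F_{\mathcal K}}v\|\le C^r\max_{k\le r}\|1_{\partial F_{\mathcal K}}H^kv\|.$$

All nodes of $\partial\mathcal K$ are $\ell$-forced. With $\ell''=\ell'+(2\ell+1)^d$, the set $\operatorname{cl}_{\ell''}(\mathcal D)$ thus contains every $\partial F_{\mathcal K}$ and every target outside the sets $F_{\mathcal K}$. A node belongs to at most $5^d$ of these boundaries.

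Square the last inequality, sum over the clusters, and apply Eq. (8) to each $H^kv$. Fixed constants and powers of $r$ are absorbed by doubling $C$. After renaming $\epsilon$, we obtain the following statement. For every $\epsilon>0$ there is $C=C(d,\epsilon)$ such that, with high probability, every $v$ supported in $\mathcal T$ satisfies

$$\|v\|\le C^r\max_{k\le r}\|1_{\mathcal D}H^kv\|,\qquad r=\lceil(1+\epsilon)\rho\rceil.\tag{10}$$

In particular, the targets are controllable.

*Step 4: the distance.* Taking $v=e_x$ in Eq. (10) gives $R\le r$. For the opposite bound, consider balls of radius $(1-\epsilon)\rho$ centered at targets.

In setting (a), we can choose $n^{1-o(1)}$ disjoint balls. Each is free of drivers with probability $n^{-(1-\epsilon)^d+o(1)}$. In setting (b), choose $n^{1/d-o(1)}$ disjoint balls centered on an edge of the cube. Only a fraction $2^{1-d}+o(1)$ of each lies in $\mathcal V$, so each is free of drivers with probability at least $n^{-(1-\epsilon)^d/d-o(1)}$.

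By independence, some ball is free of drivers with high probability. Hence $R/\rho\to1$ in probability. Eq. (2) now supplies the required lower bounds on the energy.

*Step 5: finite control time.* Let $v$ attain the minimum in Eq. (1), and put $m=\lceil(1+\epsilon)r\rceil$. Suppose that $E\ge m^{2m}$. Then $1_{\mathcal D}e^{stH}v$ has norm at most $e^{pt_f}m^{-m}$ in $L^2(0,t_f)$. Its Taylor remainder of order $m$ is at most $e^{O(m)}m^{-m}$ on $[0,t_f]$. Therefore

$$\Big\|\sum_{k<m}\frac{(st)^k}{k!}1_{\mathcal D}H^kv\Big\|_{L^2(0,t_f)}\le e^{O(m)}m^{-m}.$$

The coefficients of a vector-valued polynomial of degree less than $m$ are at most $e^{O(m)}$ times its $L^2(0,t_f)$ norm, by expansion in Legendre polynomials. For $k\le r$ we obtain

$$\|1_{\mathcal D}H^kv\|\le e^{O(m)}m^{r-m}.$$

This contradicts Eq. (10) for large $r$. Thus $\log E\le2m\log m$. Since $\epsilon$ is arbitrary and $E_1\le E$, both limits follow.

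*Step 6: infinite control time.* Again let $v$ attain the minimum in Eq. (1). The analytic function $\Phi(w)=\sum_{k\ge0}w^k1_{\mathcal D}H^kv$ has norm at most $2$ for $|w|\le1/(4d)$. For $8ds\le\zeta\le16ds$,

$$\Phi\Big(\frac s{p+\zeta}\Big)=(p+\zeta)\int_0^\infty e^{-\zeta t}1_{\mathcal D}e^{At}v\,dt.$$

By the Cauchy–Schwarz inequality, $\|\Phi\|\le CE^{-1/2}$ on a fixed interval inside $(0,1/(8d))$.

Slit the disk $|w|<1/(4d)$ along this interval. The harmonic measure of the slit is bounded below on the circle $|w|=1/(6d)$. Since $\log\|\Phi\|$ is subharmonic, $\|\Phi\|\le CE^{-c}$ on that circle, with constants depending only on $d,p,s$. Cauchy's estimate gives $\|1_{\mathcal D}H^kv\|\le C(6d)^kE^{-c}$. Inserting this in Eq. (10), with $\epsilon=1$, yields $\log E\le C'\rho$. ∎

Step 5 also turns Theorem 2 into an isoperimetric statement about energy.

**Corollary.** *Fix $0<t_f<\infty$. On the infinite lattice, suppose that at most $\operatorname{vol}(r)$ nodes are undriven. As $r\to\infty$, the supremum of $\log E$ over all such driver sets and all finite target sets is $(2+o(1))\,r\log r$. An undriven ball attains this value asymptotically.*

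*Proof.* Apply Theorem 2 to $F=\mathcal D^c$. This gives Eq. (10) with $r$ in place of $\rho$, and Step 5 gives the upper bound. For the lower bound, apply Eq. (2) to the center of an undriven ball of radius $(1-o(1))r$. ∎

## IV. AN EXAMPLE

### A. Finite and Infinite Lattices

Consider the $N\times N$ lattice with every node targeted. Suppose first that every node off the main diagonal is driven, so that $R=1$. The vector with $v(k,k)=(-1)^k$ and zeros elsewhere satisfies $Hv=0$ and vanishes on the drivers. Hence $E=\infty$. This example is due to Kavian; see [10].

Now choose the drivers at random with any fixed density $\delta$, however small. For fixed finite $t_f$ and $n=N^2$, Theorem 1 gives

$$\log E\sim\sqrt{\frac{\log n}{2\,|\log(1-\delta)|}}\;\log\log n$$

in probability. The energy is unbounded but grows more slowly than every positive power of $n$. The leading term does not depend on $p$, $s$ or $t_f$.

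It was observed in [5] that the infinite lattice predicts the energy of a finite lattice for a few targets far from the boundary. Theorem 1 lets us make this comparison when the whole cube $\{1,\dots,N\}^d$ is targeted. For random drivers and fixed finite $t_f$,

$$\frac{\log E_{\rm finite}}{\log E_{\rm infinite}}\to\Big(\frac{2^{d-1}}d\Big)^{1/d}\quad\text{in probability.}$$

The limit equals one exactly when $d\le2$. For $d=3$ it is about $1.10$. In three or more dimensions, the boundary of the finite cube contains driver-free regions of larger radius than its interior does.

## V. CONCLUSION

For uniformly weighted nearest neighbor lattices with independent random drivers of fixed density, the largest distance from a target to its nearest driver determines the leading term of $\log E$ at every fixed finite control time. The single-target Bessel formula therefore gives the correct leading term for large deterministic target sets in the infinite lattice, whatever their shape.

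The results are asymptotic. We have not obtained a rate of convergence, and the limits are not claimed to be uniform as $\delta\to0$. For infinite control time we have found the order of $\log E$, but not its leading constant.

## REFERENCES

[1] G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu, and A.-L. Barabási, "Spectrum of controlling and observing complex networks," *Nature Physics*, vol. 11, 2015.

[2] I. Klickstein, A. Shirin, and F. Sorrentino, "Energy scaling of targeted optimal control of complex networks," *Nature Communications*, vol. 8, 15145, 2017.

[3] Y.-Z. Chen, L.-Z. Wang, W.-X. Wang, and Y.-C. Lai, "Energy scaling and reduction in controlling complex networks," *Royal Society Open Science*, vol. 3, 160064, 2016.

[4] I. Klickstein and F. Sorrentino, "Control distance and energy scaling of complex networks," arXiv:1808.07146, 2018.

[5] I. Klickstein and F. Sorrentino, "Control energy of lattice graphs," arXiv:1808.05554, 2018.

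[6] I. Klickstein and F. Sorrentino, "Optimal input placement in lattice graphs," arXiv:1808.07750, 2018.

[7] I. Klickstein and F. Sorrentino, "Selecting energy efficient inputs using graph structure," arXiv:2008.12940, 2020.

[8] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control of Network Systems*, vol. 1, 2014.

[9] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," arXiv:1511.00205, 2015.

[10] E. Zuazua, "Propagation, observation, and control of waves approximated by finite difference methods," *SIAM Review*, vol. 47, 2005.

[11] F. Münch, C. Seifert, P. Stollmann, and M. Tautenhahn, "On controllability, observability and stabilizability of the heat equation on discrete graphs," arXiv:2601.20594, 2026.

[12] Y. Bourroux, P. Jaming, and Y. Wang, "Approximate null-controllability of discrete heat equations with potentials on lattices," arXiv:2603.12765, 2026.

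[13] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media*. Springer, 1998.

[14] L. Buhovsky, A. Logunov, E. Malinnikova, and M. Sodin, "A discrete harmonic function bounded on a large portion of $\mathbb Z^2$ is constant," *Duke Math. J.*, vol. 171, 2022.

[15] J. Ding and C. K. Smart, "Localization near the edge for the Anderson Bernoulli model on the two dimensional lattice," *Invent. Math.*, vol. 219, 2020.

[16] L. Li and L. Zhang, "Anderson–Bernoulli localization on the three-dimensional lattice and discrete unique continuation principle," *Duke Math. J.*, vol. 171, 2022.

[17] Y. Wang, "Sparse supports of lattice eigenfunctions: quantitative growth and algebraic rigidity," arXiv:2608.01673, 2026.

[18] R. H. Schonmann, "On the behavior of some cellular automata related to bootstrap percolation," *Ann. Probab.*, vol. 20, 1992.

[19] J. Balogh, R. Morris, and W. Samotij, "Independent sets in hypergraphs," *J. Amer. Math. Soc.*, vol. 28, 2015; D. Saxton and A. Thomason, "Hypergraph containers," *Invent. Math.*, vol. 201, 2015.

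[20] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[21] O. Viro, "Patchworking real algebraic varieties," arXiv:math/0611382, 2006.

[22] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[23] B. Curtis, L. Gan, J. Haddock, R. Lawrence, and S. Spiro, "Zero forcing with random sets," arXiv:2208.12899, 2022.
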